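\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\title{When are flat-prior posterior predictive rules admissible for every loss?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
Under a proper positive prior, one posterior predictive distribution supplies admissible point predictions for all bounded losses. This note asks which location models give the same guarantee under the improper flat prior. On the line, under mild regularity conditions, the guarantee holds if and only if the model is an exponential family with the location among its natural parameters, and the sample size is at least the order of that family. For errors with density proportional to $e^{-u^4}$, for example, it fails with one or two observations and holds with three or more. In the plane it fails at every sample size when the errors have independent coordinates, yet it holds in all sufficiently large samples for densities such as $e^{-|u|^4}$.
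\end{abstract}

\section{Introduction and Motivation}
[Gopalan] justifies the posterior predictive distribution by showing that a rule which minimizes posterior predictive risk is admissible. The loss may be any function of the prediction and the future observation, subject to continuity and integrability of the risk. This generality matters, since a predictive distribution is often reported without knowing the loss with which it will be used. The prior, however, must be proper, which excludes the usual flat prior for a location parameter. The question considered here is for which error distributions and sample sizes the flat prior keeps the guarantee for \emph{every} bounded loss.

Earlier results restrict the loss and allow a wide range of error distributions. For invariant losses, [Stein], [Brown] and [Brown and Fox] prove admissibility of the best equivariant rule in dimension one or two, under moment, uniqueness and regularity conditions. [Blackwell] and [Farrell] found that a tie between best equivariant rules can cause inadmissibility. The closest work in spirit is that of [Eaton], continued in [Eaton et al.], where recurrence of a Markov chain gives almost admissibility for a whole class of problems of quadratic type. Under moment conditions this covers the flat prior in dimensions one and two. For density prediction under logarithmic loss, see [Brown, George and Xu], [Li and Komaki] and [Takanashi and McAlinn]. In these results the deciding features of the model are its dimension and its tails.

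When all bounded losses are allowed, the deciding feature is algebraic. Theorem 1 gives a necessary and sufficient condition on the line. It singles out a subclass of the location exponential families of [Dynkin] and [Ferguson], with an exact threshold for the sample size $n$. With one observation only normal errors qualify. A density $e^{-V}$, with $V$ a polynomial of degree $2m$, qualifies exactly when $n\ge 2m-1$. Logistic, Laplace and Gumbel errors never qualify.

Theorems 2 and 3 concern the plane. Together they settle the large-sample question for every density proportional to $e^{-V}$ with $V$ a positive definite form: the guarantee holds if and only if no linear change of variables makes the two error coordinates independent. The positive results in both dimensions require no invariance, convexity or continuity of the loss, and no uniqueness of the rule.

The reason is the following. Replacing the flat prior by a diffuse proper one tilts the posterior, approximately by a polynomial of low degree. If moving the data produces the same tilt, then a rule that is optimal for all nearby data sets loses little by ignoring it, whatever the loss. If not, a loss can be built to exploit the missing direction.

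\section{Definitions and Assumptions}
The parameter space is $\R^d$, with $d=1$ or $2$, and $f$ is a positive, bounded, continuous probability density on $\R^d$. For $x\in(\R^d)^n$ and $t\in\R^d$, write $x+t\one=(x_1+t,\dots,x_n+t)$. The norm and inner product of $L^2(\R^d)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Constants $C$ may change from line to line.

\paragraph{Definition 1:} The observed data $X=(X_1,\dots,X_n)$ and the value $Y$ to be predicted are independent draws from $f(\cdot-\theta)$. The likelihood and the flat-prior \textit{posterior predictive density} are
\[
\Pi_x(\theta)=\prod_{i=1}^n f(x_i-\theta),\qquad p(y|x)=\frac{(f*\Pi_x)(y)}{\|\Pi_x\|_1}.
\]
The map $x\mapsto\Pi_x$ is continuous into $L^1$, and $\Pi_{x+t\one}=\Pi_x(\cdot-t)$.

\paragraph{Definition 2:} A \textit{loss} is a Borel function $L:\R^d\times\R^d\to[0,\infty)$. A \textit{prediction rule} is a Borel function $\hat Y:(\R^d)^n\to\R^d$, with risk $R(\theta,\hat Y)=E_\theta L(\hat Y(X),Y)$. It is \textit{admissible} unless some rule has risk nowhere larger and somewhere smaller. It is a \textit{posterior predictive rule} if $\hat Y(x)$ minimizes $a\mapsto\int L(a,y)p(y|x)\,dy$ for almost every $x$.

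\paragraph{Definition 3:} The flat prior is \textit{safe} for $(f,n)$ if, for every bounded loss, every posterior predictive rule is admissible. It is \textit{unsafe} if there is a bounded continuous loss, with $L(a,y)=0$ exactly when $a=y$, such that: i) posterior predictive rules exist, and ii) for each of them, another rule has strictly smaller risk at every $\theta$. Being unsafe is thus formally stronger than not being safe, and it cannot be repaired by breaking ties differently. Both properties are preserved by invertible linear changes of variables.

\paragraph{Definition 4:} A density $f$ on $\R$ is \textit{regular} if it is positive and locally absolutely continuous, $\int f'^2/f<\infty$, $\int|u|f(u)\,du<\infty$, and its characteristic function vanishes on no interval. Then $f'\in L^1$ by the Cauchy--Schwarz inequality, so $f$ is bounded and uniformly continuous, and $f'\in L^2$. The last condition holds whenever $f$ has exponentially decaying tails.

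\paragraph{Definition 5:} The \textit{score space} $\E$ is the linear span of the constants and the functions
\[
\theta\mapsto(\partial_j\log f)(u-\theta),\qquad u\in\R^d,\quad 1\le j\le d,
\]
with functions identified when they agree almost everywhere. The \textit{order} of $f$ is $r=\dim\E-1$, possibly infinite. Finite order means that the location family is an exponential family with $r$ natural parameters, which together with the constants span $\E$. For $d=1$, the symbol $\theta$ also denotes the identity function, so that $\theta\in\E$ then says that the location can be taken as a natural parameter.

\medskip
Two classical facts are used. First, a finite-dimensional translation invariant space of locally integrable functions on $\R$ consists of exponential polynomials [Anselone and Korevaar]. Second, if $J\in L^1(\R)$ is real and $\int J\ne0$, there is a real $\gamma\in L^1(\R)$ such that the Fourier transforms satisfy $\hat\gamma\hat J=1$ near the origin [Wiener].

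\section{Theorems}
Three lemmas precede the theorems. The first is a version of the method of [Blyth] that treats all bounded losses at once.

Fix a smooth, compactly supported probability density $\chi$ on $\R^d$, and put $\omega(\theta)=E_\theta\chi(X_1)$. This density has the same finite moments as $f$. Let $\mathcal H$ be the set of concave, positively homogeneous, $1$-Lipschitz functions on $L^1(\R^d)$. For $H\in\mathcal H$ and a polynomial $q$ whose degree is the order of a finite absolute moment of $f$, define
\[
\Gamma_H(q)=\int\chi(x_1)\big\{2H(\Pi_x)-H((1+q)\Pi_x)-H((1-q)\Pi_x)\big\}\,dx,\qquad \Gamma(q)=\sup_{H\in\mathcal H}\Gamma_H(q).
\]
Then $\Gamma(-q)=\Gamma(q)$ and
\begin{equation}\label{crude}
0\le\Gamma(q)\le2\int|q|\,\omega .
\end{equation}

\paragraph{Lemma 1:} Suppose there are integrable functions $g_M\ge0$ tending pointwise to $1$ as $M\to\infty$, and polynomials $q_{M,t}$ as above, measurable in $t$, such that
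\begin{equation}\label{blyth}
\int g_M(t)\Gamma(q_{M,t})\,dt+2\iint\big|g_M(t+\theta)-g_M(t)\{1+q_{M,t}(\theta)\}\big|\,\omega(\theta)\,d\theta\,dt\longrightarrow0 .
\end{equation}
Then the flat prior is safe.

\paragraph{Proof:} Assume $0\le L\le1$, and put
\[
\ell(a,\theta)=\int L(a,y)f(y-\theta)\,dy,\qquad H_t(v)=\inf_a\int\ell(a,t+\theta)v(\theta)\,d\theta .
\]
Each $H_t$ belongs to $\mathcal H$. Inserting $1=\int\chi(x_1-t)\,dt$ and translating gives, for any rule $\delta$,
\[
\int g_M(\theta)R(\theta,\delta)\,d\theta=\iint\chi(x_1)\int\ell(\delta(x+t\one),t+\theta)\,g_M(t+\theta)\Pi_x(\theta)\,d\theta\,dx\,dt .
\]
The innermost integral is at least $H_t(g_M(t+\cdot)\Pi_x)$. For a posterior predictive rule $\hat Y$, let
\[
G_{x,t}(v)=\int\ell(\hat Y(x+t\one),t+\theta)v(\theta)\,d\theta-H_t(v).
\]
It follows that
\begin{equation}\label{regret}
\int g_M(\theta)\{R(\theta,\hat Y)-R(\theta,\delta)\}\,d\theta\le\iint\chi(x_1)\,G_{x,t}\big(g_M(t+\cdot)\Pi_x\big)\,dx\,dt .
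\end{equation}
The function $G_{x,t}$ is nonnegative, positively homogeneous and $2$-Lipschitz, and $G_{x,t}(\Pi_x)=0$ for almost every $x$. Adding the nonnegative quantity $G_{x,t}((1-q)\Pi_x)$ therefore shows that
\[
G_{x,t}((1+q)\Pi_x)\le2H_t(\Pi_x)-H_t((1+q)\Pi_x)-H_t((1-q)\Pi_x).
\]
Hence the right side of \eqref{regret} is at most the expression in \eqref{blyth}. If $R(\cdot,\delta)\le R(\cdot,\hat Y)$, Fatou's lemma makes the two risks equal almost everywhere. Both are continuous, because the loss is bounded and translation is continuous in $L^1$. So they are equal everywhere. \hfill$\square$

\medskip
The second lemma builds a loss with near ties. The use of ties goes back to [Blackwell] and [Farrell], and the loss is a perturbed, smoothed version of the spherical scoring rule described in [Gneiting and Raftery]. Let $\varphi$ be the standard normal density on $\R^d$, and put
\[
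k=\varphi*f,\qquad \mu_x=k*\Pi_x,\qquad e_x=\frac{\mu_x}{\|\mu_x\|},\qquad \rho(t)=\prod_{j=1}^d\frac1{1+t_j^2}.
\]
A \textit{tube} is a set $A=\{x:(x_2-x_1,\dots,x_n-x_1)\in B\}$, where $B$ is a compact box with nonempty interior; for $n=1$ it is $\R^d$. Its section $A_0=\{x\in A:x_1=0\}$ is compact. A \textit{field} on $A$ is a continuous map $x\mapsto\xi_x\in L^2$ with $\xi_{x+t\one}=\xi_x(\cdot-t)$. For example, $e$ is a field. Every field is bounded and tends weakly to zero as $x\to\infty$ in $A$.

\paragraph{Lemma 2:} Let $\xi$ be a field on a tube $A$, let $w$ be bounded and continuous on $\R^d$, and put $\nu_x=w(x_1)\xi_x$. The flat prior is unsafe if, for some $C$ and some $c>0$,
\begin{align}
|\langle\xi_z,e_x\rangle|&\le C\|e_z-e_x\|^2 &&\text{for all }x,z\in A,\label{tie}\\
E_\theta\big[1_A(X)(\varphi*\nu_X)(Y)\big]&\ge c\,E_\theta\big[1_A(X)\rho(X_1)\big] &&\text{for all }\theta.\label{gain}
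\end{align}

\paragraph{Proof:} After multiplying $w$ by a small positive constant, assume that $\|\nu_z\|\le\frac12$, that $|\langle\nu_z,e_x\rangle|\le\frac14\|e_z-e_x\|^2$ on $A$, and that \eqref{gain} holds with $c=3\epsilon$, where $0<\epsilon\le1$. For $(z,s)\in A\times[0,1]$ define
\[
\Lambda(z,s;y)=2-\big(\varphi*(e_z+s\nu_z)\big)(y)+\epsilon s\rho(z_1).
\]
Since $|\varphi*v|\le\|v\|$, this function is continuous and takes values in $[\frac12,5]$. Its average under $p(\cdot|x)$ is
\[
\Lambda_x(z,s)=2-\lambda_x\langle e_z+s\nu_z,e_x\rangle+\epsilon s\rho(z_1),\qquad\lambda_x=\|\mu_x\|/\|\Pi_x\|_1 .
\]
By compactness of $A_0$, $\lambda_x\ge\lambda>0$ on $A$. Thus, for $x,z\in A$,
\begin{equation}\label{gap}
\Lambda_x(z,s)-\Lambda_x(x,0)\ge\tfrac{\lambda}{4}\|e_z-e_x\|^2+\epsilon s\rho(z_1).
\end{equation}

Next the actions are relabeled by points of $\R^d$. Choose a continuous surjection $a\mapsto(z(a),s(a))$ from $\R^d$ onto $A\times[0,1]\cong\R^d\times A_0\times[0,1]$, with $z(a)\to\infty$ as $a\to\infty$. For $d=1$, join space-filling curves from $[i,i+1]$ onto $[i,i+1]\times A_0\times[0,1]$, $i\in\mathbb Z$. For $d=2$, do this in the first coordinate and keep the second. For $0<\eta\le1$ put
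\[
L(a,y)=\Lambda(z(a),s(a);y)\,\min\Big\{1,\frac{|a-y|}{\eta\,\rho(z_1(a))^2}\Big\}.
\]
This loss is bounded and continuous, and it vanishes exactly when $a=y$. The densities $p(\cdot|x)$ and $f(\cdot-\theta)$ are bounded by $\sup f$. Under any of them, the last factor lowers the average loss by an amount between $0$ and $C\eta\rho(z_1(a))^2$. Here and below, $C$ does not depend on $\eta$.

The posterior predictive risk is continuous in $(a,x)$. For each $x$ it tends to $2$ as $a\to\infty$, and it is below $2$ when $s(a)=0$, because the functions $e_x$ are positive. The minimizers therefore form a nonempty compact set. Taking the lexicographically least one gives a Borel posterior predictive rule.

Now let $\hat Y$ be any posterior predictive rule. For almost every $x\in A$, compare $\hat Y(x)$, whose label is denoted by $(z,s)$, with an action labeled $(x,0)$. By \eqref{gap},
\[
\tfrac{\lambda}{4}\|e_z-e_x\|^2+\epsilon s\rho(z_1)\le C\eta\rho(z_1)^2 .
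\]
For small $\eta$ this gives $\langle e_z,e_x\rangle\ge\frac12$. By compactness of $A_0$, $|z_1-x_1|$ is then bounded, so $\rho(z_1)\le C\rho(x_1)$. Consequently $\|e_z-e_x\|+s\le C\sqrt\eta\,\rho(x_1)$. Also $|\Lambda(z,s;y)-\Lambda(x,0;y)|\le\|e_z-e_x\|+2s$. Hence $\eta$ can be fixed, independently of $\hat Y$, so that for all $\theta$
\[
E_\theta L(\hat Y(x),Y)\ge E_\theta\Lambda(x,0;Y)-\epsilon\rho(x_1).
\]
Let $\delta=\hat Y$ off $A$, and on $A$ let $\delta(x)$ be the lexicographically least action labeled $(x,1)$. Then \eqref{gain} gives, for all $\theta$,
\[
R(\theta,\hat Y)-R(\theta,\delta)\ge E_\theta\big[1_A(X)\{(\varphi*\nu_X)(Y)-2\epsilon\rho(X_1)\}\big]\ge\epsilon E_\theta[1_A(X)\rho(X_1)]>0. \tag*{$\square$}
\]

\paragraph{Lemma 3:} Let $d=1$ and let $f$ be regular. Suppose a field $\xi$ on a tube $A$ satisfies $\langle\xi_x,\mu_x\rangle=0$ and $\langle\xi_x,k*(\theta\Pi_x)\rangle>0$ for all $x\in A$. Then \eqref{gain} holds for some bounded continuous $w$ and some $c>0$.

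\paragraph{Proof:} Give $A_0$ Lebesgue measure (unit mass if $n=1$), and put
\[
K(u)=\int_{A_0}\langle\xi_b,k(\cdot-u)\rangle\,\Pi_b(u)\,db,\qquad\sigma(u)=\int_{A_0}\Pi_b(u)\,db .
\]
Writing $x=b+t\one$ shows that the two expectations in \eqref{gain} are $(w*K)(\theta)$ and $(\rho*\sigma)(\theta)$. The functions $\sigma$ and $(1+|u|)K(u)$ are integrable, and the hypotheses give $\int K=0$ and $\int uK(u)\,du>0$. Hence $J(u)=\int_{-\infty}^uK$ is integrable, with $\int J=-\int uK(u)\,du\neq0$.

Choose a real $\gamma\in L^1$ and $\tau>0$ with $\hat\gamma\hat J=1$ on $[-\tau,\tau]$. The function
\[
\kappa(t)=\frac{1-\cos\tau t}{(\tau t)^2}+\frac{1+\cos\tau t}{(\tau t+\pi)^2}
\]
is a sum of two translated Fej\'er kernels, so $\hat\kappa$ is supported in $[-\tau,\tau]$. Moreover $\kappa(t)\ge2(\tau|t|+\pi)^{-2}\ge c\rho(t)$ for some $c>0$. The function $w(t)=\int_{-\infty}^t\kappa*\sigma*\gamma$ is bounded and continuous, and
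\[
w*K=\kappa*\sigma*\gamma*J=\kappa*\sigma\ge c\,\rho*\sigma. \tag*{$\square$}
\]

\paragraph{Theorem 1:} Let $f$ be a regular density on $\R$, with score space $\E$ and order $r$. If $\theta\in\E$ and $n\ge r$, the flat prior is safe. In every other case it is unsafe.

\paragraph{Proof:} Put $\psi=f'/f$, and let $\E_x$ be the span of $1,\psi(x_1-\cdot),\dots,\psi(x_n-\cdot)$. The map $x\mapsto\Pi_x$ is $C^1$ into $L^1$, with $\partial_i\Pi_x=\psi(x_i-\cdot)\Pi_x$. The map $x\mapsto\theta\Pi_x$ is continuous into $L^1$.

\smallskip
\textit{Step 1: the condition implies safety.} Suppose $\theta\in\E$ and $n\ge r$. Then $\E$ is finite-dimensional and translation invariant, so $\psi$ is analytic. Since $n\ge r$, we have $\E_x=\E$ for some $x$. An analytic determinant is then not identically zero, so $\E_x=\E$ for almost every $x$. For such $x$ there are $c_0\in\R$ and $c\in\R^n$ with $\theta\Pi_x=c_0\Pi_x+c\cdot\nabla_x\Pi_x$. Therefore
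\[
(1+s\theta)\Pi_x=(1+sc_0)\Pi_{x+sc}+o(s)\quad\text{in }L^1 .
\]

Fix $H\in\mathcal H$. The function $x\mapsto H(\Pi_x)$ is locally Lipschitz, so it is differentiable almost everywhere by Rademacher's theorem. By the last display and homogeneity, $s\mapsto H((1+s\theta)\Pi_x)$ is differentiable at $0$ for almost every $x$. Dominated convergence, with bound $2\chi(x_1)\|\theta\Pi_x\|_1$, gives $\Gamma_H(s\theta)/s\to0$ as $s\downarrow0$.

By concavity this convergence is monotone. The set $\mathcal H$ is compact and metrizable under pointwise convergence, because $L^1$ is separable and the members of $\mathcal H$ are $1$-Lipschitz and vanish at zero. Dominated convergence also shows that $\Gamma_H(s\theta)$ is continuous in $H$. By Dini's theorem the convergence is uniform in $H$; that is, $\Gamma(s\theta)=o(|s|)$.

Take $g_M(t)=(1+t^2/M^2)^{-1}$ and $q_{M,t}(\theta)=\theta g_M'(t)/g_M(t)$. Since $|g_M'/g_M|\le1/M$ and $\|g_M'\|_1=2$, the first term of \eqref{blyth} tends to zero. Since $\|g_M''\|_1\le C/M$, the second is at most
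\[
C\int\min\{|\theta|,\theta^2/M\}\,\omega(\theta)\,d\theta\longrightarrow0 .
\]
Lemma 1 shows that the flat prior is safe.

\smallskip
\textit{Step 2: if the condition fails, a direction is missing.} First, $x\mapsto\mu_x$ is $C^2$ into $L^2$. Indeed, for $i\ne j$ the derivative $\partial_i\partial_j\Pi_x$ exists and is continuous in $L^1$, because $f'\in L^2$. The remaining second derivatives are obtained by differentiating the identity
\[
\partial_i\mu_x=-k'*\Pi_x-\sum_{j\ne i}\partial_j\mu_x
\]
with respect to $x_i$. Let
\[
T_x=\operatorname{span}\{\mu_x,\partial_1\mu_x,\dots,\partial_n\mu_x\}=\{k*(v\Pi_x):v\in\E_x\}.
\]
Its dimension is bounded and lower semicontinuous in $x$. The set $O$ where the dimension is locally constant is therefore open and dense. It is also invariant under $x\mapsto x+t\one$.

Suppose $\theta\in\E_x$ for all $x\in O$. Then $\psi(x_1-\cdot),\dots,\psi(x_n-\cdot)$ are linearly dependent modulo affine functions for all $x\in O$. Normalizing the coefficients and taking limits in $L^1_{loc}$ extends this to every $x\in\R^n$. All these translates then span at most $n-1$ dimensions modulo affine functions. So $\dim\E\le n+1$ and $\theta\in\E$, which is the condition of the theorem.

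Thus, if the condition fails, $\theta\notin\E_{x^0}$ for some $x^0\in O$. Convolution with $k$ is injective on $L^1$, since $\hat k$ vanishes on no interval, and $\Pi_{x^0}$ is positive. Hence $k*(\theta\Pi_{x^0})\notin T_{x^0}$. Let $\xi_x$ be the component of $k*(\theta\Pi_x)$ orthogonal to $T_x$. It is continuous on $O$ and nonzero near $x^0$. It satisfies $\xi_{x+t\one}=\xi_x(\cdot-t)$, because replacing $\theta$ by $\theta+t$ adds only a multiple of $\mu_x$. On a sufficiently thin tube around the line $x^0+\R\one$ it is thus a field satisfying the hypotheses of Lemma 3.

\smallskip
\textit{Step 3: verification of \eqref{tie}.} Near $x^0$ the $C^2$ map $x\mapsto e_x$ has constant rank $\dim T_{x^0}-1$. Let $\pi(x)$ be the orthogonal projection of $e_x$ onto the range of the derivative at $x^0$. Then $\pi$ is a submersion near $x^0$, and the derivatives of $\pi$ and $e$ have the same kernel. So $e$ is constant along the local fibers of $\pi$, and $e_x=\Phi(\pi(x))$ for a $C^2$ map $\Phi$. For $x,z$ in a small neighborhood $W$ of $x^0$, Taylor's formula gives
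\[
\big\|e_x-e_z-\Phi'(\pi(z))\big(\pi(x)-\pi(z)\big)\big\|\le C\|\pi(x)-\pi(z)\|^2\le C\|e_x-e_z\|^2 .
\]
Both terms subtracted from $e_x$ lie in $T_z$, so \eqref{tie} holds for $x,z\in W$.

Choose $\tau>0$ and a tube $A$ around $x^0+\R\one$ such that $\{x\in A:|x_1-x_1^0|\le\tau\}\subset W$. By translation, \eqref{tie} holds for all $x,z\in A$ with $|x_1-z_1|\le\tau$. Next,
\[
\inf_{|t|\ge\tau}\|e_{x^0}(\cdot-t)-e_{x^0}\|>0,
\]
since a nonzero $L^2$ function is not periodic and the norm tends to $\sqrt2$ at infinity. After making $A$ thinner, $\|e_z-e_x\|$ is therefore bounded away from zero for all remaining pairs, and \eqref{tie} holds for them with a larger constant. Lemmas 3 and 2 show that the flat prior is unsafe. \hfill$\square$

\paragraph{Corollary 1:} Among regular densities on $\R$:
\begin{enumerate}
\item[i)] for $n=1$, the flat prior is safe if and only if $f$ is normal;
\item[ii)] if $-\log f$ is a polynomial of degree $2m$, it is safe if and only if $n\ge2m-1$;
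\item[iii)] for logistic, Laplace and Gumbel errors, and Student errors with more than one degree of freedom, it is unsafe for every $n$.
\end{enumerate}

\paragraph{Proof:} In i), the condition of Theorem 1 says that $\psi$ is affine and nonconstant. In ii), $\E$ consists of all polynomials of degree at most $2m-1$. In iii), the standard Gumbel density has $\E=\operatorname{span}\{1,e^\theta\}$, and the others have bounded $\psi$, so $\theta\notin\E$. \hfill$\square$

\paragraph{Theorem 2:} Let $d=2$. Suppose that, after an invertible linear change of variables, $f$ is a product of two regular densities. Then the flat prior is unsafe for every $n$, even if it is safe for each factor.

\paragraph{Proof:} Let superscripts $j=1,2$ refer to the two coordinate models. In each, choose any tube $A^j$, and let $\xi^j$ be the component of $k^j*(\theta\Pi^j)$ orthogonal to $\mu^j$ alone. As in Step 2 above, this is a field. It is nowhere zero because convolution with $k^j$ is injective. Lemma 3 supplies a function $w^j$. Put
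\[
A=A^1\times A^2,\qquad\xi_x=\xi^1_{x^1}\otimes\xi^2_{x^2},\qquad w=w^1\otimes w^2 .
\]
By independence, multiplying the two one-dimensional inequalities gives \eqref{gain}.

Also $e_x=e^1_{x^1}\otimes e^2_{x^2}$. The inner products $\langle e^j_{z^j},e^j_{x^j}\rangle$ lie in $[0,1]$, so $\|e^j_{z^j}-e^j_{x^j}\|\le\|e_z-e_x\|$ for both $j$. Hence
\[
|\langle\xi_z,e_x\rangle|=\prod_{j=1}^2\big|\langle\xi^j_{z^j},e^j_{x^j}-e^j_{z^j}\rangle\big|\le C\|e_z-e_x\|^2,
\]
which is \eqref{tie}. Lemma 2 applies. \hfill$\square$

\paragraph{Theorem 3:} Let $d=2$ and $f=e^{-V}$, where $V$ is a polynomial whose leading form $V_0$, of degree $2m$, is positive away from the origin. If $V_0$ is not of the form $l_1^{2m}+l_2^{2m}$ with real linear forms $l_1,l_2$, then the flat prior is safe for all sufficiently large $n$.

\paragraph{Proof:} Every positive definite quadratic form is a sum of two squares. So $m\ge2$, and $f$ decays faster than every normal density. Write $[q]$ for the sum of the absolute values of the coefficients of $q$. The main task is to prove that, for large $n$,
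\begin{equation}\label{quad}
\Gamma(q)\le C[q]^2\qquad\text{for all polynomials $q$ of degree at most two.}
\end{equation}

\textit{Step 1: $\E$ contains all such polynomials.} The space $\E$ is finite-dimensional and translation invariant, hence closed under differentiation. It thus contains $(\partial^\alpha V)(-\theta)$ for $|\alpha|=2m-2$, a polynomial with quadratic part $\partial^\alpha V_0$. Suppose these parts do not span the quadratic forms. Then some nonzero homogeneous second-order operator $S$ with real constant coefficients annihilates all of them, which forces $SV_0=0$.

After a linear change of variables, $S$ is a multiple of $\partial_1^2$, $\partial_1^2+\partial_2^2$ or $\partial_1\partial_2$. In the first case $V_0$ vanishes on an axis. In the second it has mean zero on circles about the origin. In the third it is a sum of two $2m$-th powers. All three are excluded. So every quadratic form is the quadratic part of a member of $\E$ of degree at most two, and differentiation supplies the linear functions.

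\smallskip
\textit{Step 2: moving the data produces every quadratic tilt.} Let $r$ be the order of $f$. Choose $j_1,\dots,j_r\in\{1,2\}$ so that the determinant $\Delta(u_1,\dots,u_r)$ of
\[
1,\quad(\partial_{j_1}V)(u_1-\cdot),\quad\dots,\quad(\partial_{j_r}V)(u_r-\cdot),
\]
in a fixed basis of $\E$, is a nonzero polynomial. Let $D$ be its degree. Translations act unipotently on $\E$, so $\Delta$ is unchanged by a common translation of its arguments.

Put $N=8D+1$ and assume $n\ge Nr$. Let $\Delta_1,\dots,\Delta_N$ be the values of $\Delta$ on $N$ disjoint blocks of observations, and put $Q(x)=\sum_i\Delta_i^2$. Apply Cramer's rule in block $i$, multiply by $\Delta_i$, and sum. This gives
\begin{equation}\label{cramer}
Q(x)\,q\,\Pi_x=c_0(x)\Pi_x+c(x)\cdot\nabla_x\Pi_x ,
\end{equation}
where $c_0$ and the components of $c$ are polynomials in $x$ that depend linearly on $q$.

Let $U=(U_1,\dots,U_n)$ be a sample from $f$. Since $Q\ge\prod_i|\Delta_i|^{2/N}$,
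\begin{equation}\label{inverse}
E\,Q(U)^{-4}\le\big(E|\Delta(U_1,\dots,U_r)|^{-8/N}\big)^N<\infty .
\end{equation}
To see finiteness, bound $f$ by a multiple of $\varphi$, and rotate $\R^{2r}$ so that the coefficient of $v_1^D$ in $\Delta$ is nonzero. With the other variables fixed, $\Delta$ is this constant times $D$ factors $v_1-z$, $z\in\mathbb C$. H\"older's inequality reduces the claim to
\[
\sup_{z\in\mathbb C}\int_\R|v-z|^{-8D/N}e^{-v^2/2}\,dv<\infty,
\]
which holds because $8D<N$.

\smallskip
\textit{Step 3: proof of \eqref{quad}.} The argument is an integration by parts against an inverse determinant, as in Malliavin calculus. Fix $H\in\mathcal H$ and $q$ with $[q]=1$, so that $|q(\theta)|\le1+|\theta|^2$. No constant below depends on $H$ or $q$.

The map $F(s,x)=e^{sq}\Pi_x$ is $C^1$ into $L^1$, so $h(s,x)=H(F(s,x))$ is locally Lipschitz. By \eqref{cramer},
\[
F\big(s+\epsilon Q(x),\,x-\epsilon c(x)\big)=(1+\epsilon c_0(x))F(s,x)+o(\epsilon).
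\]
Since $H$ is Lipschitz and homogeneous, $Q\,\partial_sh=c_0h+c\cdot\nabla_xh$ wherever $h$ is differentiable, hence almost everywhere.

Let $\zeta:\R^{2n}\to[0,1]$ be smooth and compactly supported, with $\zeta(0)=1$. For $M\ge1$ put
\[
\beta_M(x)=\frac{\chi(x_1)\zeta(x/M)}{Q(x)+1/M},\qquad\Psi_M(s)=\int\beta_M(x)Q(x)h(s,x)\,dx .
\]
Integration by parts gives
\[
\Psi_M'(s)=\int\{c_0\beta_M-\operatorname{div}(\beta_Mc)\}\,h(s,x)\,dx .
\]
The expression in braces vanishes unless $x_1\in\operatorname{supp}\chi$. It is bounded in absolute value by $C(1+|x|)^C(1+Q^{-2})$, uniformly in $M$. For $s,s'\in[-1,1]$,
\[
|h(s,x)-h(s',x)|\le C|s-s'|\int e^{2|\theta|^2}\Pi_x(\theta)\,d\theta .
\]
Substitute $x=U+\theta\one$. Then $Q(x)=Q(U)$, and $\theta$ is confined to $\operatorname{supp}\chi-U_1$. So the Lipschitz constant of $\Psi_M'$ on $[-1,1]$ is at most
\[
C\,E\big[(1+|U|)^Ce^{4|U_1|^2}\big(1+Q(U)^{-2}\big)\big],
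\]
which is finite by \eqref{inverse} and the Cauchy--Schwarz inequality. Thus $|2\Psi_M(0)-\Psi_M(s)-\Psi_M(-s)|\le Cs^2$ for $|s|\le1$.

As $M\to\infty$, $\beta_MQ\to\chi(x_1)$ almost everywhere, and $0\le\beta_MQ\le\chi(x_1)$. Dominated convergence yields
\[
\int\chi(x_1)\{2H(\Pi_x)-H(e^{sq}\Pi_x)-H(e^{-sq}\Pi_x)\}\,dx\le Cs^2 .
\]
Replacing $e^{\pm sq}$ by $1\pm sq$ changes the left side by at most $s^2\int q^2e^{|q|}\omega\le Cs^2$. Hence $\Gamma(sq)\le Cs^2$ for $|s|\le1$. For $|s|>1$ this follows from \eqref{crude}, and \eqref{quad} is proved.

\smallskip
\textit{Step 4: the approximating priors.} Let $b:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $M\ge3$ put $b_M(t)=b(\log|t|/\log M)$, with $b_M(0)=1$, and $g_M=b_M^4$. The derivatives of $b_M$ are supported in $M\le|t|\le M^2$, and
\[
|\nabla^ib_M(t)|\le\frac{C}{|t|^i\log M},\qquad i=1,2,3.
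\]
Define $q_{M,t}$ so that $g_M(t)(1+q_{M,t})$ is the second-order Taylor polynomial of $g_M$ at $t$. Where $g_M(t)=0$ that polynomial vanishes, and we take $q_{M,t}=0$. By \eqref{quad}, the first term of \eqref{blyth} is at most
\[
C\int_{g_M>0}\frac{|\nabla g_M|^2+|\nabla^2g_M|^2}{g_M}\le C\int\big(|\nabla b_M|^2+|\nabla b_M|^4+|\nabla^2b_M|^2\big)\le\frac{C}{\log M}.
\]
By Taylor's formula the second is at most $C\|\nabla^3g_M\|_1\int|\theta|^3\omega\le C/M$. Lemma 1 completes the proof. \hfill$\square$

\paragraph{Corollary 2:} Let $f\propto e^{-V}$ on $\R^2$, with $V$ a positive definite form of any degree. If the error coordinates are independent in some basis, the flat prior is unsafe for every $n$. Otherwise it is safe for all sufficiently large $n$. In particular, for
\[
f(u)\propto\exp(-u_1^4-a\,u_1^2u_2^2-u_2^4),\qquad a>-2,
\]
the first case occurs exactly when $a=0$ or $a=6$.

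\paragraph{Proof:} For a form of degree $2m$, independence in some basis is equivalent to $V=l_1^{2m}+l_2^{2m}$, so Theorems 2 and 3 apply. In the example, $a=0$ is of this type, and $a=6$ gives $V=\frac12(u_1+u_2)^4+\frac12(u_1-u_2)^4$. For every other $a>-2$ the three second derivatives of $V$ are linearly independent, which is impossible for a sum of two fourth powers. \hfill$\square$

\section{Discussion}
For bounded losses, admissibility under a proper positive prior does not depend on the form of the location model. Under the flat prior it does. On the line the guarantee is equivalent to an exponential family structure together with a minimum sample size. In the plane it can hold when the coordinates are dependent, although it is lost when two independent safe problems are combined.

The proof of Lemma 1 uses only boundedness of $\ell(a,\theta)$ and continuity of the risk. The positive results therefore extend to any number of future observations, to arbitrary action spaces, and to randomized competitors. For bounded estimation losses, whose risks need not be continuous, they show that a dominating rule can improve only on a null set of parameter values.

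The losses in the negative results are constructed for the purpose and are not translation invariant. They show the limits of a guarantee covering all losses, and they leave intact the classical results for particular ones. The sample size obtained in Theorem 3 is not claimed to be sharp, and a classification of all densities in the plane is not attempted here.

\section*{References}
\begin{description}\small
\item[{[Anselone and Korevaar]}] P. M. Anselone and J. Korevaar (1964). Translation invariant subspaces of finite dimension. \textit{Proc. Amer. Math. Soc.} 15, 747--752.
\item[{[Blackwell]}] D. Blackwell (1951). On the translation parameter problem for discrete variables. \textit{Ann. Math. Statist.} 22, 393--399.
\item[{[Blyth]}] C. R. Blyth (1951). On minimax statistical decision procedures and their admissibility. \textit{Ann. Math. Statist.} 22, 22--42.
\item[{[Brown]}] L. D. Brown (1966). On the admissibility of invariant estimators of one or more location parameters. \textit{Ann. Math. Statist.} 37, 1087--1136.
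\item[{[Brown and Fox]}] L. D. Brown and M. Fox (1974). Admissibility of procedures in two-dimensional location parameter problems. \textit{Ann. Statist.} 2, 248--266.
\item[{[Brown, George and Xu]}] L. D. Brown, E. I. George and X. Xu (2008). Admissible predictive density estimation. \textit{Ann. Statist.} 36, 1156--1170.
\item[{[Dynkin]}] E. B. Dynkin (1951). Necessary and sufficient statistics for a family of probability distributions. \textit{Uspekhi Mat. Nauk} 6, 68--90.
\item[{[Eaton]}] M. L. Eaton (1992). A statistical diptych: admissible inferences---recurrence of symmetric Markov chains. \textit{Ann. Statist.} 20, 1147--1179.
\item[{[Eaton et al.]}] M. L. Eaton, J. P. Hobert, G. L. Jones and W.-L. Lai (2008). Evaluation of formal posterior distributions via Markov chain arguments. \textit{Ann. Statist.} 36, 2423--2452.
\item[{[Farrell]}] R. H. Farrell (1964). Estimators of a location parameter in the absolutely continuous case. \textit{Ann. Math. Statist.} 35, 949--998.
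\item[{[Ferguson]}] T. S. Ferguson (1962). Location and scale parameters in exponential families of distributions. \textit{Ann. Math. Statist.} 33, 986--1001.
\item[{[Gneiting and Raftery]}] T. Gneiting and A. E. Raftery (2007). Strictly proper scoring rules, prediction, and estimation. \textit{J. Amer. Statist. Assoc.} 102, 359--378.
\item[{[Gopalan]}] G. Gopalan (2015). Admissibility of a posterior predictive decision rule. arXiv:1507.06350.
\item[{[Li and Komaki]}] X. Li and F. Komaki (2026). Markov potential priors and admissibility for prediction in Gamma models. arXiv:2611.19374.
\item[{[Stein]}] C. Stein (1959). The admissibility of Pitman's estimator of a single location parameter. \textit{Ann. Math. Statist.} 30, 970--979.
\item[{[Takanashi and McAlinn]}] K. Takanashi and K. McAlinn (2026). An entropy-energy identity for predictive Kullback--Leibler regret in infinitely divisible location models. arXiv:2605.27253.
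\item[{[Wiener]}] N. Wiener (1932). Tauberian theorems. \textit{Ann. of Math.} 33, 1--100.
\end{description}
\end{document}
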